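# Sharp order and stage bounds for energy stable and contractive diagonally implicit Runge–Kutta methods for convex gradient problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gradient flow; Convex problem; Diagonally implicit Runge–Kutta method; Unconditional energy stability; Contractivity; Order barrier

**Abstract.** The gradient flow of a convex functional increases neither the energy nor the distance between two solutions. We consider diagonally implicit Runge–Kutta methods with positive diagonal entries that keep both properties for every convex $C^1$ energy, in every finite dimension and for every time step size. We prove that their highest order is four, and that for $p\le4$ the least number of stages for order $p$ is exactly $p$. Explicit L-stable tables attain these bounds. The stiffly accurate condition used by Shin and Lee must be given up: in this class it limits contractive methods to first order, and it forces five stages for fourth order even without contractivity. We require instead that the new value be a convex combination of the old value and the stages. This is necessary for energy stability once repeated stages are removed.

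## 1. Introduction

After spatial discretization, many dissipative models take the form of a gradient flow

$$\frac{d\Phi}{dt}=-\operatorname{grad}F(\Phi),\qquad \Phi(t)\in\mathbb R^d. \tag{1}$$

When the energy $F$ is convex, as it is for diffusion problems, any two solutions $\Phi$ and $\Psi$ obey

$$\frac{d}{dt}F(\Phi)=-\|\operatorname{grad}F(\Phi)\|^2\le0,\qquad \frac{d}{dt}\|\Phi-\Psi\|^2\le0. \tag{2}$$

The first law controls the energy. The second controls perturbations and the distance to every equilibrium.

We call a one-step method *energy stable* if

$$F(\Phi^{n+1})\le F(\Phi^n), \tag{3}$$

and *contractive* if

$$\|\Phi^{n+1}-\Psi^{n+1}\|\le\|\Phi^n-\Psi^n\|. \tag{4}$$

Both notions are unconditional throughout this paper. The inequalities must hold for every $d$, every convex $F\in C^1(\mathbb R^d)$, all starting values and every $\Delta t>0$. We study diagonally implicit Runge–Kutta (DIRK) methods, by which we always mean lower triangular tables with positive diagonal entries.

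The two properties have been obtained by different means. Algebraic stability [1,2] gives (4), and Hairer [3] proved that it limits DIRK methods to order four. It gives (3) under a step size restriction [4,5]. Sanz-Serna and Zygalakis [6] studied (4) for convex energies with Lipschitz gradient. Ramirez and Salgado [7] recently derived local energy inequalities for algebraically stable DIRK methods, with counterexamples to stagewise monotonicity.

In the other direction, Shin and Lee [8] obtained (3) for stiffly accurate methods satisfying a positive definite condition, called SARK-PD methods. Their tables of orders two, three and four have two, three and five stages. Other stiffly accurate constructions appear in [9,10]. Shin and Lee note that their tables are not algebraically stable, and they describe stiff accuracy as crucial to their energy estimate. This leaves open whether a high order DIRK method has to choose between (3) and (4).

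We show that the choice is forced by stiff accuracy, and that up to order four it disappears when this condition is dropped. Table 1 summarizes the results. The main construction is a four-stage, fourth-order method that is energy stable, contractive and L-stable. It has one stage fewer than the fourth-order table of [8], and neither its order nor its number of stages can be improved. To our knowledge, no DIRK method of order above one had been shown to satisfy both (3) and (4).

**Table 1.** Least number of stages of a DIRK method of order $p$. The upper bounds in the third row are the tables of [8].

| Requirement | $p=1$ | $p=2$ | $p=3$ | $p=4$ | $p\ge5$ |
|---|---|---|---|---|---|
| Energy stable and contractive | 1 | 2 | 3 | 4 | impossible |
| Energy stable | 1 | 2 | 3 | 4 | not treated |
| Stiffly accurate and energy stable | 1 | 2 | 3 | 5 | not treated |
| Stiffly accurate and contractive | 1 | impossible | impossible | impossible | impossible |

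Section 2 fixes the notation and builds test problems. Section 3 gives conditions for the two properties, and Section 4 proves the barriers. Section 5 presents methods that attain them and compares their behavior with that of a SARK-PD method. Section 6 concludes.

## 2. Preliminaries concerning diagonally implicit methods

### 2.1. One-stage methods

We repeatedly use the convexity inequality

$$F(\Phi)-F(\Psi)\le\langle\operatorname{grad}F(\Phi),\Phi-\Psi\rangle, \tag{5}$$

which is strict if $F$ is strictly convex and $\Phi\ne\Psi$.

The implicit Euler method satisfies both (3) and (4). The implicit midpoint rule satisfies (4) but not (3). For example, let $F(x)=x^2/2$ for $x\ge0$ and $F(x)=4x^2$ for $x<0$. A midpoint step with $\Delta t=6$ takes $1$ to $-1/2$ and doubles the energy.

### 2.2. DIRK methods

Let $\mathbf A=(a_{ij})$ be lower triangular with $a_{ii}>0$, let $\mathbf b\in\mathbb R^s$, and put $\mathbf c=\mathbf A\mathbf 1$. With $\Phi_0=\Phi^n$, $F_i=F(\Phi_i)$ and $g_i=\operatorname{grad}F(\Phi_i)$, one step is

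$$\Phi_i=\Phi_0-\Delta t\sum_{j=1}^ia_{ij}g_j\quad(1\le i\le s),\qquad \Phi^{n+1}=\Phi_0-\Delta t\sum_{j=1}^sb_jg_j. \tag{6}$$

Each stage minimizes a strongly convex function, so (6) is uniquely solvable [8, Theorem 4]. The method is *stiffly accurate* if $\mathbf b^T$ is the last row of $\mathbf A$.

"Order $p$" means classical order at least $p$. Table 2 lists the conditions. Powers of vectors and the product $\odot$ are componentwise.

**Table 2.** Order conditions.

| Order | Conditions |
|---|---|
| 1 | $\mathbf b\cdot\mathbf 1=1$ |
| 2 | $\mathbf b\cdot\mathbf c=1/2$ |
| 3 | $\mathbf b\cdot\mathbf c^2=1/3$, $\ \mathbf b\cdot\mathbf{Ac}=1/6$ |
| 4 | $\mathbf b\cdot\mathbf c^3=1/4$, $\ \mathbf b\cdot(\mathbf c\odot\mathbf{Ac})=1/8$, $\ \mathbf b\cdot\mathbf{Ac}^2=1/12$, $\ \mathbf b\cdot\mathbf A^2\mathbf c=1/24$ |

Since $\mathbf A$ is invertible, the update can be written as

$$\Phi^{n+1}=\sum_{i=0}^s\theta_i\Phi_i,\qquad \mathbf A^T(\theta_1,\dots,\theta_s)^T=\mathbf b,\qquad \theta_0=1-\sum_{i=1}^s\theta_i. \tag{7}$$

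The stability function $R(z)=1+z\mathbf b^T(I-z\mathbf A)^{-1}\mathbf 1$ satisfies $R(\infty)=\theta_0$.

The method is *algebraically stable* if all $b_i\ge0$ and the matrix

$$\mathbf M=(m_{ij}),\qquad m_{ij}=b_ia_{ij}+b_ja_{ji}-b_ib_j,$$

is positive semidefinite. Let $\delta$ denote the difference between two numerical solutions. The standard identity [11, Section IV.12]

$$\|\delta\Phi^{n+1}\|^2=\|\delta\Phi^n\|^2-2\Delta t\sum_ib_i\langle\delta g_i,\delta\Phi_i\rangle-\Delta t^2\sum_{i,j}m_{ij}\langle\delta g_i,\delta g_j\rangle \tag{8}$$

shows that such a method is contractive. It is also A-stable, and hence L-stable if $\theta_0=0$.

### 2.3. Reduced tables and test problems

We say that stage $i$ *repeats* stage $j<i$ if $a_{ij}+a_{ii}=a_{jj}$ and $a_{ik}=a_{jk}$ for all $k\notin\{i,j\}$. In that case $\Phi_i=\Phi_j$. We may then add column $i$ of the table, including $b_i$, to column $j$ and delete stage $i$.

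The result is a DIRK method with the same numerical solution and the same order, and its nodes are among the original nodes. If $\mathbf b^T$ was a row of $\mathbf A$, it still is. After finitely many deletions no stage repeats another, and we call the table *reduced*.

Our test problems come from the following interpolation device; compare [6, Section 5].

**Lemma 1.** *Let $q_1,\dots,q_m$ be convex polynomials of degree at most two on $\mathbb R^d$. Suppose that points $x_1,\dots,x_m$ satisfy $q_j(x_j)>q_k(x_j)$ for $k\ne j$. Then there is a smooth convex $F$ with $\operatorname{grad}F=\operatorname{grad}q_j$ near $x_j$ for each $j$. If all $q_j$ are strictly convex, so is $F$.*

**Proof.** The convex function $\max_kq_k$ equals $q_j$ near $x_j$. Convolve it with an even nonnegative mollifier of small support. This preserves convexity and strict convexity, and it changes a quadratic only by a constant. □

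**Lemma 2.** *For a reduced DIRK table, there are a smooth strictly convex $F$ and a starting value such that $g_1,\dots,g_s$ are linearly independent when $\Delta t=1$. Consequently $\Phi_0,\dots,\Phi_s$ are affinely independent.*

**Proof.** We argue by induction, starting from any smooth strictly convex $F$. Suppose that $g_1,\dots,g_{i-1}$ are independent. If $\Phi_i=\Phi_j$ for some $1\le j<i$, then subtracting the two stage equations gives

$$\sum_{k<i}(a_{ik}-a_{jk})g_k+a_{ii}g_j=0.$$

Stage $i$ would then repeat stage $j$. Hence $\Phi_1,\dots,\Phi_i$ are distinct, and

$$F_j>F_k+\langle g_k,\Phi_j-\Phi_k\rangle\qquad(1\le j,k\le i,\ j\ne k). \tag{9}$$

Append one coordinate to the space. Give it the value $\varepsilon>0$ in $g_i$, the value $-a_{ii}\varepsilon$ in $\Phi_i$, and the value zero in all earlier vectors. The first $i$ linear relations in (6) still hold, and $g_1,\dots,g_i$ are now independent. For small $\varepsilon$, (9) also remains valid.

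Apply Lemma 1 to $q_k(x)=F_k+\langle g_k,x-\Phi_k\rangle+\eta\|x-\Phi_k\|^2$ with small $\eta>0$. By unique solvability, the resulting energy has the modified points as its first $i$ stages. This completes the induction. The last assertion follows because $\mathbf A$ is invertible. □

## 3. Unconditionally energy stable and contractive methods

We replace the two conditions of [8] by weaker ones.

**Condition CC** (*Convex Combination*)**.** *The coefficients in (7) satisfy $\theta_i\ge0$ for $0\le i\le s$.*

For each stage $i\ge1$, choose an earlier index $\pi(i)\in\{0,\dots,i-1\}$. With $a_{0j}=0$, define, for $i=s,\dots,1$,

$$\mu_i=\theta_i+\sum_{k:\,\pi(k)=i}\mu_k,\qquad \hat a_{ij}=\mu_i\,(a_{ij}-a_{\pi(i)j}). \tag{10}$$

**Condition WPD** (*Weighted Positive Definiteness*)**.** *For some choice of $\pi$, the matrix $\hat{\mathbf A}+\hat{\mathbf A}^T$ is positive definite.*

**Theorem 3** (*Energy Stability*)**.** *A DIRK method satisfying Conditions CC and WPD is energy stable.*

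**Proof.** Condition CC gives $\mu_i\ge0$. Jensen's inequality, (10) and (5) yield

$$\begin{aligned}F(\Phi^{n+1})-F(\Phi^n)&\le\sum_{i=1}^s\theta_i(F_i-F_0)=\sum_{i=1}^s\mu_i(F_i-F_{\pi(i)})\\&\le\sum_{i=1}^s\mu_i\langle g_i,\Phi_i-\Phi_{\pi(i)}\rangle=-\Delta t\sum_{i,j}\hat a_{ij}\langle g_i,g_j\rangle\le0.\qquad\square\end{aligned}$$

**Remark 1.** For a stiffly accurate method and $\pi(i)=i-1$, all $\mu_i$ equal one, and the argument is that of [8, Theorem 2]. Weighted sums of the inequalities (5) are a standard tool in the analysis of optimization methods [12].

Condition CC cannot be weakened further.

**Theorem 4** (*Necessity of Condition CC*)**.** *A reduced energy stable DIRK method satisfies Condition CC.*

**Proof.** Take the problem of Lemma 2, and let $K$ be the simplex with vertices $\Phi_0,\dots,\Phi_s$. If some $\theta_i<0$, then $\Phi^{n+1}\notin K$.

For $L>0$, the convex $C^1$ energy $F+L\operatorname{dist}(\cdot,K)^2$ has the same values and gradients as $F$ on $K$. It therefore produces the same stages and the same $\Phi^{n+1}$. For large $L$ it violates (3). □

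For general dissipative systems, contractivity of an irreducible method is equivalent to algebraic stability [1,2,13]. We need the version in which only convex gradient flows are tested.

**Theorem 5** (*Contractivity*)**.** *A reduced DIRK method is contractive if and only if it is algebraically stable.*

**Proof.** Sufficiency follows from (8). For necessity, let $Z=\operatorname{diag}(\zeta_1,\dots,\zeta_s)$ with $\operatorname{Re}\zeta_i>0$, and set

$$\mathbf u=(I+\mathbf AZ)^{-1}\mathbf 1,\qquad \rho(Z)=1-\mathbf b^TZ\mathbf u.$$

Identify $\mathbb C$ with $\mathbb R^2$. For each $i$ there is a symmetric positive semidefinite $2\times2$ matrix $H_i$ with $H_iu_i=\zeta_iu_i$. If $u_i=0$, take $H_i=0$. Otherwise put $v=\zeta_iu_i$ and take $H_i=vv^T/\langle v,u_i\rangle$, where the denominator is $|u_i|^2\operatorname{Re}\zeta_i>0$.

With the data of Lemma 2, apply Lemma 1 at the points $(\Phi_i,0)$ to

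$$q_i(x,y)=F_i+\langle g_i,x-\Phi_i\rangle+\tfrac12\langle H_iy,y\rangle.$$

For small $\varepsilon\ge0$, the step from $(\Phi_0,\varepsilon)$ has stages $(\Phi_i,\varepsilon u_i)$ and result $(\Phi^{n+1},\varepsilon\rho(Z))$. Comparing $\varepsilon>0$ with $\varepsilon=0$ gives $|\rho(Z)|\le1$. By continuity this also holds when $\operatorname{Re}\zeta_i\ge0$.

We finish as in [1]. For $Z=t\operatorname{diag}(\mathbf e_i)$ we have $\rho=1-tb_i+O(t^2)$, so $b_i\ge0$. For $Z=\mathrm it\operatorname{diag}(\xi)$ with $\xi\in\mathbb R^s$ we have $|\rho|^2=1-t^2\xi^T\mathbf M\xi+O(t^3)$, so $\mathbf M$ is positive semidefinite. □

## 4. Barriers for the order and the number of stages

We begin with the order. Given Theorem 5, part (a) below is Hairer's theorem [3], whose short proof we include. Part (b) follows quickly from a classical identity and may be familiar for algebraically stable tables.

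**Theorem 6** (*Order Barriers*)**.** *Consider a contractive DIRK method.*

*(a) Its order is at most four.*

*(b) If it is stiffly accurate, its order is at most one.*

*(c) If it is energy stable and has order two, then $c_i>1$ for some $i$.*

**Proof.** Pass to the reduced table, which is algebraically stable by Theorem 5. If $b_j=0$, then $m_{jj}=0$, and hence $m_{ij}=b_ia_{ij}=0$ for every $i$.

(a) Put $\boldsymbol\tau=\mathbf{Ac}-\mathbf c^2/2$. The fifth-order conditions include $\mathbf b\cdot(\mathbf{Ac})^2=1/20$, $\mathbf b\cdot(\mathbf c^2\odot\mathbf{Ac})=1/10$ and $\mathbf b\cdot\mathbf c^4=1/5$. They give $\sum_ib_i\tau_i^2=0$. If $k$ is the first index with $b_k>0$, then $a_{kj}=0$ for $j<k$. Thus $\tau_k=a_{kk}^2/2\ne0$, a contradiction.

(b) Order two gives $\mathbf 1^T\mathbf M\mathbf 1=2\,\mathbf b\cdot\mathbf c-1=0$. Therefore $\mathbf M\mathbf 1=0$, that is,

$$\mathbf A^T\mathbf b=\mathbf b\odot(\mathbf 1-\mathbf c). \tag{11}$$

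Let $l$ be the last index with $b_l>0$. Component $l$ of (11) gives $c_l=1-a_{ll}<1$. If the original method is stiffly accurate, then $\mathbf b^T$ is a row of the reduced matrix, necessarily row $l$. This gives $c_l=1$, a contradiction.

(c) We again have $c_l<1$, and $\theta_l=b_l/a_{ll}>0$. Moreover, $\sum_{i\ge1}\theta_ic_i=\mathbf b\cdot\mathbf 1=1$. Since Condition CC holds by Theorem 4, some $c_i$ must exceed one. □

**Remark 2.** Condition PD of [8] forces the diagonal of a lower triangular table to be positive. So no lower triangular SARK-PD table of order two or more is contractive, however many stages it has. The failure of algebraic stability observed in [8, Remark 7] cannot be repaired by tuning the coefficients.

Next we bound the number of stages. For equal diagonal entries, part (b) goes back to Alexander [14].

**Theorem 7** (*Stage Bounds*)**.** *(a) An energy stable DIRK method of order $p\le4$ has at least $p$ stages.*

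*(b) A stiffly accurate DIRK method of order four has at least five stages.*

**Proof.** (a) By reduction and Theorem 4, it suffices to exclude order $s+1$ when $s\le3$ and $0\le\theta_0\le1$.

Let $\sigma_k$ be the elementary symmetric functions of $a_{11},\dots,a_{ss}$, and let $Q(z)=\prod_i(1-a_{ii}z)$. Then $QR$ is a polynomial of degree at most $s$, and its coefficient of $z^s$ is $(-1)^s\sigma_s\theta_0$. Order $s+1$ requires $Q(z)e^z=Q(z)R(z)+O(z^{s+2})$. We compare the coefficients of $z^s$ and $z^{s+1}$.

For $s=1$, we obtain $\sigma_1=1/2$ and $\theta_0=-1$, which is excluded.

For $s=2$, we obtain $\sigma_1=\frac13+2\sigma_2$ and $(1+\theta_0)\sigma_2=\frac16$. Thus $\frac1{12}\le\sigma_2\le\frac16$. The convex quadratic $\sigma_1^2-4\sigma_2=4\sigma_2^2-\frac83\sigma_2+\frac19$ is negative at both ends of this interval. But it equals $(a_{11}-a_{22})^2$, a contradiction.

For $s=3$, we obtain

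$$\sigma_1=\tfrac12+6(1+\theta_0)\sigma_3,\qquad \sigma_2=\tfrac1{12}+(4+2\theta_0)\sigma_3.$$

Newton's inequalities for three real numbers give

$$\begin{aligned}0&\le\sigma_1^2-3\sigma_2=6\sigma_3\big(6(1+\theta_0)^2\sigma_3-1\big),\\0&\le\sigma_2^2-3\sigma_1\sigma_3=\tfrac1{144}-\tfrac{5-2\theta_0}6\,\sigma_3-2(1-\theta_0)(1+2\theta_0)\sigma_3^2.\end{aligned}$$

Since $\sigma_3>0$, the first inequality implies $\sigma_3\ge1/24$. The second implies $\sigma_3\le1/72$, a contradiction.

(b) Stiff accuracy gives $\theta_0=0$, so the computation above excludes $s\le3$. Let $s=4$, and put

$$\mathbf w=\mathbf A^T\mathbf b-\mathbf b\odot(\mathbf 1-\mathbf c),\qquad \boldsymbol\tau=\mathbf{Ac}-\mathbf c^2/2.$$

Since $c_4=1$ and $b_4=a_{44}$, we have $w_4=a_{44}^2\ne0$. By Table 2, $\mathbf w$ is orthogonal to $\mathbf 1$, $\mathbf c$, $\mathbf c^2$ and $\boldsymbol\tau$. These four vectors are therefore dependent.

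The quadrature rule $(\mathbf b,\mathbf c)$ is exact for cubics on $[0,1]$. It has at least three distinct nodes, since otherwise a cubic of the form $(t-\xi)^2(1-t)$ would vanish at all nodes while having a positive integral. Hence $\mathbf 1,\mathbf c,\mathbf c^2$ are independent, and $\tau_i=q(c_i)$ for a polynomial $q$ of degree at most two.

Table 2 gives $\mathbf b\cdot\boldsymbol\tau=\mathbf b\cdot(\mathbf c\odot\boldsymbol\tau)=0$. Thus $\int_0^1q\,dt=\int_0^1tq\,dt=0$, and $q$ is a multiple of $6t^2-6t+1$. Finally, $q(1)=\tau_4=\mathbf b\cdot\mathbf c-\frac12=0$, so $q=0$. This contradicts $\tau_1=a_{11}^2/2\ne0$. □

## 5. Methods with the least number of stages

We now show that the bounds are attained. The implicit Euler method covers $p=1$.

### 5.1. Second- and third-order methods

Consider the classical second-order family [1] and a new three-stage table:

$$\begin{array}{c|cc}\lambda&\lambda&0\\1-\lambda&1-2\lambda&\lambda\\\hline&\frac12&\frac12\end{array} \tag{12}$$

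$$\begin{array}{c|ccc}\frac12&\frac12&0&0\\[2pt]\frac76&1&\frac16&0\\[2pt]0&-\frac34&-\frac14&1\\[2pt]\hline&\frac34&\frac3{28}&\frac17\end{array} \tag{13}$$

**Theorem 8** (*Orders Two and Three*)**.** *(a) For $\lambda>0$, method (12) is energy stable if and only if $\lambda\ge1+\sqrt2/2$. It is then also contractive, and it is L-stable for $\lambda=1+\sqrt2/2$.*

*(b) Method (13) has order three and is energy stable, contractive and L-stable.*

**Proof.** (a) For $\lambda=1/2$ the method reduces to the midpoint rule, which is not energy stable. Otherwise it is reduced, and

$$\theta_0=\frac{2\lambda^2-4\lambda+1}{2\lambda^2},\qquad\theta_1=\frac{3\lambda-1}{2\lambda^2},\qquad\theta_2=\frac1{2\lambda}.$$

Condition CC holds exactly when $\lambda\ge1+\sqrt2/2$, and $\theta_0=0$ at the endpoint. Theorem 4 gives necessity. In this range, with $\pi(1)=\pi(2)=0$,

$$\hat{\mathbf A}+\hat{\mathbf A}^T=\begin{pmatrix}3-\frac1\lambda&\frac1{2\lambda}-1\\\frac1{2\lambda}-1&1\end{pmatrix},\qquad\mathbf M=\Big(\lambda-\frac14\Big)\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

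The first matrix is positive definite and the second is positive semidefinite. Theorem 3 and (8) apply.

(b) Substitution gives $\mathbf b\cdot\mathbf c^{k-1}=1/k$ for $k\le3$, as well as (11). Hence $\mathbf b\cdot\mathbf{Ac}=1/6$ and $\mathbf M\mathbf 1=0$. It follows that $\mathbf M$ is positive semidefinite if its leading $2\times2$ block is. This block is

$$\begin{pmatrix}b_1(1-b_1)&b_2(1-b_1)\\b_2(1-b_1)&b_2(\frac13-b_2)\end{pmatrix},\quad\text{with determinant }\ b_2(1-b_1)\Big(\frac{b_1}3-b_2\Big). \tag{14}$$

It is positive definite because $0<3b_2<b_1<1$.

The update is $\Phi^{n+1}=\frac67\Phi_2+\frac17\Phi_3$, so Condition CC holds with $\theta_0=0$. For $\pi=(0,1,0)$,

$$28(\hat{\mathbf A}+\hat{\mathbf A}^T)=\begin{pmatrix}24&12&-3\\12&8&-1\\-3&-1&8\end{pmatrix}.$$

Its leading minors are $24$, $48$ and $360$, so Condition WPD holds. □

**Remark 3.** The two algebraically stable methods used for comparison in [8, Section 5.4] are (12) with $\lambda=1/4$ and a three-stage method of order four. By Theorems 8(a) and 7(a), neither is unconditionally energy stable.

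### 5.2. Fourth-order methods

For $r>0$, define

$$\mathbf A=\begin{pmatrix}\frac12&0&0&0\\[3pt]1&\frac16&0&0\\[3pt]-\frac{3(2r+11)}{16r}&-\frac{2r+11}{16r}&\frac{3r+11}{4r}&0\\[3pt]\frac{(r+4)(2r+11)}{20}&\frac{(r+4)(2r+11)}{60}&-\frac{2(r+4)(r+8)}{15}&\frac{r+7}6\end{pmatrix}, \tag{15}$$

$$\mathbf b^T=\left(\frac{2r+13}{4(r+4)},\ \frac{3(2r+11)}{44(r+8)},\ \frac{8r}{11(2r+5)},\ \frac{15}{(r+4)(r+8)(2r+5)}\right). \tag{16}$$

The nodes are $\mathbf c^T=\left(\frac12,\frac76,\frac14,-\frac{r+1}6\right)$. The value $r=3/2$ gives the rational table

$$\begin{array}{c|cccc}\frac12&\frac12&0&0&0\\[2pt]\frac76&1&\frac16&0&0\\[2pt]\frac14&-\frac74&-\frac7{12}&\frac{31}{12}&0\\[2pt]-\frac5{12}&\frac{77}{20}&\frac{77}{60}&-\frac{209}{30}&\frac{17}{12}\\[2pt]\hline&\frac8{11}&\frac{21}{209}&\frac3{22}&\frac{15}{418}\end{array}$$

**Theorem 9** (*Order Four*)**.** *For every $r>0$, method (15)–(16) has order four and is algebraically stable, hence contractive. For $r=3/2$ and for $r=r_*=2\sqrt5-3$, it is also energy stable. For $r=r_*$ it is L-stable.*

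**Proof.** *Order.* The weights (16) are the integrals over $[0,1]$ of the Lagrange polynomials for the four distinct nodes. Thus $\mathbf b\cdot\mathbf c^{k-1}=1/k$ for $k\le4$. Direct substitution gives

$$a_{44}=1-c_4,\qquad b_3\Big(a_{33}-\frac34\Big)=-b_4a_{43}=\frac2{2r+5},\qquad b_3a_{32}+b_4a_{42}=-\frac{b_2}3. \tag{17}$$

Together with $a_{31}=3a_{32}$ and $a_{41}=3a_{42}$, these identities prove (11). Next,

$$\mathbf{Ac}=\left(\frac14,\ \frac{25}{36},\ -\frac{7r+55}{48r},\ \frac{(r+4)^2+9}{36}\right)^T=\mathbf c^2-\mathbf c+\frac12\mathbf 1-\frac1{6b_3}\mathbf e_3. \tag{18}$$

Therefore

$$\mathbf b\cdot(\mathbf c\odot\mathbf{Ac})=\tfrac14-\tfrac13+\tfrac14-\tfrac1{24}=\tfrac18.$$

By (11), the remaining expressions in Table 2 are

$$\mathbf b\cdot\mathbf{Ac}=\tfrac12-\tfrac13=\tfrac16,\qquad\mathbf b\cdot\mathbf{Ac}^2=\tfrac13-\tfrac14=\tfrac1{12},\qquad\mathbf b\cdot\mathbf A^2\mathbf c=\tfrac16-\tfrac18=\tfrac1{24}.$$

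*Algebraic stability.* All weights are positive, and $\mathbf M\mathbf 1=0$ by (11). We claim that $\mathbf{Mc}=0$. Using (17) and (18) in

$$(\mathbf{Mc})_i=b_i(\mathbf{Ac})_i+\sum_jb_ja_{ji}c_j-\frac{b_i}2,$$

we find

$$(\mathbf{Mc})_4=b_4\big(c_4^2-c_4+(1-c_4)c_4\big)=0,\qquad(\mathbf{Mc})_3=-\frac16+\frac2{2r+5}\Big(\frac14-c_4\Big)=0.$$

Also $\mathbf 1^T\mathbf{Mc}=0$ and $\mathbf c^T\mathbf{Mc}=2\cdot\frac18-\frac14=0$. Since $c_1\ne c_2$, the first two components vanish as well.

Since $c_3\ne c_4$, the vectors $\mathbf 1,\mathbf c,\mathbf e_1,\mathbf e_2$ form a basis. It therefore suffices to check the leading $2\times2$ block of $\mathbf M$, which is again (14). This block is positive definite because $0<3b_2<\frac9{22}<\frac12<b_1<1$.

*Condition CC.* Put $D=(r+7)(3r+11)$. Back substitution in (7) gives

$$\theta_4=\frac{6b_4}{r+7},\qquad\theta_3=\frac{2b_3(2r^2+14r+33)}D,\qquad\theta_2=\frac{2b_2(13r^2+146r+297)}D,$$

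$$\theta_1=2b_1-6b_2-\theta_2,\qquad\theta_0=\frac{r^2+6r-11}D.$$

Thus $\theta_0=0$ at $r_*$, which gives L-stability, and $\theta_0=1/527$ at $r=3/2$. The other coefficients are positive, as Table 3 shows.

*Condition WPD.* Take $\pi=(0,1,0,0)$, so that $\mu=(\theta_1+\theta_2,\theta_2,\theta_3,\theta_4)$. For $\xi\in\mathbb R^4$, put $y=3\xi_1+\xi_2$ and $\eta=(y,\xi_3,\xi_4)^T$. Then

$$\xi^T(\hat{\mathbf A}+\hat{\mathbf A}^T)\xi=\theta_1\xi_1^2+\frac{\theta_2}{36}(y+2\xi_2)^2+\eta^T\mathbf T\eta, \tag{19}$$

where

$$\mathbf T=\begin{pmatrix}\theta_2/12&\theta_3a_{32}&\theta_4a_{42}\\\theta_3a_{32}&2\theta_3a_{33}&\theta_4a_{43}\\\theta_4a_{42}&\theta_4a_{43}&2\theta_4a_{44}\end{pmatrix}.$$

**Table 3.** Values of $\theta_i$ and of the entries $t_{ij}$ of $1000\,\mathbf T$, rounded to the last digit shown.

| $r$ | $\theta_1$ | $\theta_2$ | $\theta_3$ | $\theta_4$ | $t_{11}$ | $t_{22}$ | $t_{33}$ | $t_{12}$ | $t_{13}$ | $t_{23}$ |
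|---|---|---|---|---|---|---|---|---|---|---|
| $r_*$ | 0.0245 | 0.8301 | 0.1196 | 0.0258 | 69.2 | 626.1 | 72.9 | −70.8 | 32.8 | −178.3 |
| $3/2$ | 0.0200 | 0.8317 | 0.1211 | 0.0253 | 69.3 | 625.7 | 71.8 | −70.6 | 32.5 | −176.5 |

In both cases the diagonal entries of $1000\,\mathbf T$ exceed $69$, $625$ and $71$, and

$$70<-t_{12}<71,\qquad32<t_{13}<33,\qquad176<-t_{23}<179.$$

Lower the diagonal entries to $69$, $625$ and $71$. The first two leading minors of the resulting matrix are positive, and its determinant is at least

$$69\cdot625\cdot71+2\cdot70\cdot32\cdot176-69\cdot179^2-625\cdot33^2-71\cdot71^2=600990>0.$$

Hence $\mathbf T$ is positive definite, and so is the form (19). Theorem 3 completes the proof. □

Theorems 6–9, together with the tables of [8], establish Table 1.

### 5.3. Comparison to stiffly accurate methods

Having both properties matters when the time steps vary freely. The new methods inherit the convergence rate known for the implicit Euler method [15].

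**Theorem 10** (*Convergence for Arbitrary Steps*)**.** *Consider (12) with $\lambda=1+\sqrt2/2$, or (13), or (15)–(16) with $r=r_*$. Let $F$ be convex and $C^1$ with a minimizer $\Phi^*$. For any positive steps $\Delta t_n$ and $t^n=\sum_{k<n}\Delta t_k$,*

$$F(\Phi^n)-F(\Phi^*)\le\frac{\kappa\,\|\Phi^0-\Phi^*\|^2}{2t^n}\quad(n\ge1),\qquad\kappa=\max_{1\le i\le s}\frac{\theta_i}{b_i}<9.$$

*If $t^n\to\infty$, then $\Phi^n$ converges to a minimizer.*

**Proof.** The three values of $\kappa$ are $\sqrt2$, $8$ and $8.27\ldots$ Apply (8) with the constant solution $\Phi^*$. By (5), and by Condition CC with $\theta_0=0$,

$$\|\Phi^n-\Phi^*\|^2-\|\Phi^{n+1}-\Phi^*\|^2\ge2\Delta t_n\sum_ib_i\big(F_i-F(\Phi^*)\big)\ge\frac{2\Delta t_n}\kappa\big(F(\Phi^{n+1})-F(\Phi^*)\big).$$

Summing over the steps and using (3) gives the estimate. If $t^n\to\infty$, the bounded sequence $\Phi^n$ has a cluster point that is a minimizer. The distance to this point is nonincreasing, so the whole sequence converges to it. □

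Energy stability alone does not keep the solution near the equilibrium. The following example uses rapidly growing steps and a dimension that grows with the number of steps.

**Proposition 11.** *Consider the second-order SARK-PD method of [8], with $a_{11}=1/6$, $a_{21}=3/5$ and $a_{22}=2/5$. For every $N\ge1$ there are a strongly convex $C^1$ energy on $\mathbb R^{N+1}$ with minimizer $0$, a starting value and $N$ time steps such that*

$$\|\Phi^N\|>1.6^N\|\Phi^0\|.$$

**Proof.** Let $e_0,\dots,e_N$ be orthonormal. Put

$$x_n=(13/5)^{n/2}e_n,\qquad v_n=x_n-x_{n+1},\qquad C_n=\{x:\langle v_k,x\rangle\le0\ \text{for }0\le k\le n\}.$$

Then $x_m\in C_n$ for $m>n$. The point $x_n-\frac5{18}v_n=\frac{13}{18}x_n+\frac5{18}x_{n+1}$ is orthogonal to $v_n$ and lies in $C_n$. It is therefore the projection $P_nx_n$ of $x_n$ onto $C_n$.

Choose $\Phi^0=x_0$, $\Delta t_n=\varepsilon^{-2n-1}$ and

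$$F_\varepsilon(x)=\sum_{k=0}^{N-1}\varepsilon^{2k}\max\{\langle v_k,x\rangle,0\}^2+\varepsilon^{2N}\|x\|^2.$$

For fixed $n<N$ and $a>0$, let $J_a(x)$ minimize $\frac12\|y-x\|^2+a\,\Delta t_nF_\varepsilon(y)$ over $y$. As $\varepsilon\to0$, the choice $y=P_nx$ bounds the minimum by $\frac12\|P_nx-x\|^2+o(1)$. Hence $J_a(x)$ stays bounded, and its cluster points lie in $C_n$ and are no farther from $x$ than $P_nx$ is. Thus $J_a(x)\to P_nx$.

One step of the method is

$$\Phi^{n+1}=J_{2/5}\Big(\Phi^n+\tfrac{18}5\big(J_{1/6}(\Phi^n)-\Phi^n\big)\Big).$$

The maps $J_a$ are nonexpansive, so $\Phi^n\to x_n$ implies $\Phi^{n+1}\to P_n(x_n-v_n)=x_{n+1}$. By induction $\Phi^N\to x_N$. Since $\sqrt{13/5}>1.6$, the claim holds for small $\varepsilon$. □

## 6. Conclusions

For DIRK methods with positive diagonal, unconditional energy stability and contractivity on convex gradient problems are compatible exactly up to order four. In this range, $p$ stages are necessary and sufficient for order $p$. Stiff accuracy lowers the barrier to order one, and it costs an extra stage at order four even when contractivity is not required. For reduced tables, the convex combination condition is the necessary condition that takes its place.

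Our tables are optimal in order and in number of stages, but we do not claim that they are more efficient. The leading error constant of the stability function is about $0.2$ in modulus for (15)–(16) at the two chosen values of $r$, against about $0.026$ for the five-stage table of [8]. Our third- and fourth-order tables also have unequal diagonal entries. Reducing the error constants, and finding the least number of stages when the diagonal is constant, remain open.
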